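\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\step}[2]{\medskip\noindent$#1^\circ.$ \textit{#2}}

\title{Which rates are minimax rates for additive functional estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions of the dimension $d$ can be the minimax rate for estimating an additive functional of a Gaussian mean. For unbounded means, two elementary monotonicity constraints are the only ones. For means in a fixed segment, in both the dense and the sparse case, the rates are exactly the ``staircases'' on an explicit sequence of sample sizes that does not depend on the functional. In particular, no continuous functional has a risk of order $d^\beta(\log d)^\gamma$ with $1<\beta<2$. We also find the sparsity level up to which the rate is determined by the polynomial approximation errors of the marginal functional. Beyond this level, two functionals with identical approximation errors can have different rates.
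\end{abstract}

\section{Introduction}

A minimax study of functional estimation usually starts from a functional and ends with a rate. Many such rates are known in the Gaussian mean model
\[
 y_i=\theta_i+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,d,
\]
for additive functionals $\bF(\bt)=\sum_{i=1}^dF(\theta_i)$. Let $\Theta_{s,M}$ be the set of vectors of $[-M,M]^d$ with at most $s$ nonzero coordinates, and put
\[
 R_F(s,d)=\inf_{\hat\bF}\sup_{\bt\in\Theta_{s,M}}\E_{\bt}\big(\hat\bF-\bF(\bt)\big)^2,
 \qquad R_F(d)=R_F(d,d).
\]
For fixed $M$, the risk $R_F(d)$ is of order $d$ when $F(t)=t$ or $F(t)=t^2$. For $F(t)=|t|$ it is of order $d^2(\log\log d/\log d)^2$, as \citet{CL} showed by developing the method of \citet{LNS}. Sparse vectors are considered in \citet{CCT17,CCT20}. \citet{CC} let $F$ range over a wide class of non-smooth functions, and bound the risk from both sides in terms of the errors
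\[
 \delta_k(F)=\min_{P\in\cP_k}\ \max_{|t|\le M}|F(t)-P(t)|,
\]
where $\cP_k$ is the space of polynomials of degree at most $k$.

Their results invite us to read the problem backwards. By the lethargy theorem of \citet{Be}, every sequence decreasing to zero is the sequence $(\delta_k(F))$ of some continuous function. One may thus expect any reasonable rate between $d$ and $d^2$, say $d^{3/2}$, to belong to some functional. \emph{Which rates do occur?}

We show that the expectation is right for unbounded means and wrong for bounded ones. When $M$ is finite, there are critical dimensions
\[
 N_k^*=(2/M)^{2k}\,k!\,e^{4M\sqrt k/\pi}
\]
with the following property. Between two consecutive ones, whatever $F$ is, the normalized risk $R_F(d)/d^2$ first decreases like $1/d$ and then stays constant, up to factors depending on $M$ only. Conversely, every function of this shape that tends to zero is a normalized minimax rate. It follows that a regular rate is either at most $d^{1+a/\log\log d}$ or at least $d^{2-a/\log\log d}$ for some $a$. For sparse vectors the same description holds in the variable $s^2/d$, and the factor $e^{4M\sqrt k/\pi}$ disappears.

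We then examine the premise of the question, namely that $(\delta_k(F))$ determines the rate. This is true, for every continuous $F$ and with an explicit formula, as long as $s/d$ is below a threshold whose logarithm is equivalent to $-2M\sqrt{\log d/\log\log d}$. The constant $2M$ cannot be lowered.

Two earlier works are closest to ours. For fixed $M$ and $s=d$, Theorems~2 and~3 of \citet{CC} place the risk between two quantities of the form $d^2\delta_k(F)^2$, in which the degrees $k$ are different multiples of $\log d/\log\log d$. These bounds match when $\delta_k(F)$ is stable under dilations of $k$, but they are far apart in the polynomial range where the steps become visible. That paper also lets $M$ grow with $d$, which we do not. \citet{PW}, extending \citet{DL}, express the risk of a general additive functional through a $\chi^2$-modulus of continuity, or dually through the best bias-variance trade-off among additive estimators. Our starting point, Lemma~\ref{lem:risk}, adapts their duality argument. Their theorem leaves open which functions the modulus can be. The main new ingredient here is the pair of Lemmas~\ref{lem:zeros} and~\ref{lem:interp}, which locate the critical sample sizes up to constant factors for every value of $s/d$. The limiting case $s/d=0$ of these lemmas is related to approximation in the Hilbert space of the Gaussian kernel, for which nearly matching bounds are given by \citet{KS}.

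\subsection*{Organization of the paper}

Section~\ref{sec:rates} describes the attainable rates. Section~\ref{sec:poly} determines when polynomial approximation governs the risk. The theorems are proved in Section~\ref{sec:proofs}, with the help of lemmas gathered in Section~\ref{sec:lemmas}.

\section{Attainable rates}\label{sec:rates}

\subsection{Critical sample sizes}

Except in Theorem~\ref{thm:unbounded}, we fix $M\in(0,\infty)$, write $I=[-M,M]$, and denote by $\|\cdot\|_\infty$ the norm of the space $C(I)$ of real continuous functions. The notation $a\asymp b$ means that $a/b$ lies between two positive constants that do not depend on the dimension, the sparsity or the running index. For $k\ge0$ and $n\ge1$, set
\[
 N_k=(2/M)^{2k}\,k!,\qquad N_k^*=N_k\,e^{4M\sqrt k/\pi},\qquad K(n)=\max\{k:\ N_k\le n\}.
\]
Both $N_{k+1}/N_k$ and $N^*_{k+1}/N^*_k$ are of order $k+1$, and $K(n)\sim\log n/\log\log n$. We call
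\[
 \cS=\big\{(s,d):\ \sqrt d\le s\le d\,e^{-2M\sqrt{K(d)}}\big\}
\]
the sparse zone. For any $\varepsilon>0$ and large $d$, it contains the range $\sqrt d\le s\le d^{1-\varepsilon}$. There is nothing to classify when $s<\sqrt d$, since Lemmas~\ref{lem:fock} and~\ref{lem:risk} then give $R_F(s,d)\asymp s^2$ for all non-constant $F$.

\subsection{Definition of the staircases and main theorem}

A \emph{profile} is a function $\rho:(0,\infty)\to(0,\infty)$ such that $\rho(n)$ is non-increasing and tends to $0$ at infinity, while $n\rho(n)$ is non-decreasing. A profile is a \emph{staircase on} a sequence $(n_k)$ if, for some constant $C$,
\begin{equation}\label{eq:stair}
 \rho(n)\le C\Big\{\frac{n_k}{n}\,\rho(n_k)+\rho(n_{k+1})\Big\}
 \qquad\text{for all }k\ge0,\ n>0.
\end{equation}
This is a restriction only when $n_k<n<n_{k+1}$. There, any profile is at least as large as each of the two terms in braces. Hence a staircase is determined, up to constants, by its values at the points $n_k$. The notion is unchanged if $(n_k)$ is replaced by a sequence $n_k'\asymp n_k$.

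\begin{theorem}\label{thm:main}
(i) For every non-constant $F\in C(I)$, there is a staircase $\rho$ on $(N_k^*)$ such that
\begin{equation}\label{eq:dense}
 R_F(d)\asymp d^2\rho(d),\qquad d\ge1.
\end{equation}
Conversely, for every staircase $\rho$ on $(N_k^*)$, some $F\in C(I)$ satisfies \eqref{eq:dense}.

(ii) For every non-constant $F\in C(I)$, there is a staircase $\rho$ on $(N_k)$ such that
\begin{equation}\label{eq:sparse}
 R_F(s,d)\asymp s^2\rho(s^2/d),\qquad (s,d)\in\cS.
\end{equation}
Conversely, for every staircase $\rho$ on $(N_k)$, some $F\in C(I)$ satisfies \eqref{eq:sparse}.

In the two direct statements, the constants in \eqref{eq:stair}--\eqref{eq:sparse} depend only on $M$.
\end{theorem}

Since $n_{k+1}/n_k$ is unbounded for both sequences, most of the usual rates are excluded.

\begin{corollary}\label{cor:gap}
(i) Let $\rho$ be a profile equal to $e^{-h(\log n)}$ for large $n$, where $h$ has a continuous and monotone derivative. Some $F\in C(I)$ satisfies \eqref{eq:dense} if and only if
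\begin{equation}\label{eq:gap}
 \min\{h'(x),\,1-h'(x)\}=O(1/\log x),\qquad x\to\infty.
\end{equation}
The same is true of \eqref{eq:sparse}.

(ii) Let $0<\alpha<1$. Denote by $O_k(F)$ the ratio of the largest to the smallest value of $R_F(d)/d^{2-\alpha}$ over $N_k^*\le d\le N_{k+1}^*$. There is $c>0$, depending only on $M$, such that $O_k(F)\ge c\,k^{\alpha(1-\alpha)}$ for all large $k$ and all non-constant $F\in C(I)$. For some $F$, $O_k(F)\asymp k^{\alpha(1-\alpha)}$ for large $k$.
\end{corollary}

For example, for every $a>0$, each of
\[
 d(\log d)^a,\qquad d^{1+a/\log\log d},\qquad d^{2-a/\log\log d},\qquad d^2(\log d)^{-a}
\]
is the order of some $R_F(d)$. On the other hand, neither $d^{2-1/\sqrt{\log\log d}}$ nor $d^\beta(\log d)^\gamma$ with $1<\beta<2$ is a minimax rate. After division by $d^2$, these conclusions also apply to the estimation of $\int F\,d\mu$ from $d$ independent draws of a Gaussian location mixture whose mixing law $\mu$ is supported on $I$; see the remark after Lemma~\ref{lem:risk}.

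The steps are caused by the bound on the means. Without it, power rates are familiar from deconvolution \citep{BC}, and in fact every profile occurs.

\begin{theorem}\label{thm:unbounded}
Let the parameter set be $\RR^d$. Every non-constant, bounded and uniformly continuous $F:\RR\to\RR$ satisfies \eqref{eq:dense} for some profile $\rho$. Conversely, every profile satisfies \eqref{eq:dense} for some such $F$.
\end{theorem}

\section{Optimality results for polynomial approximation}\label{sec:poly}

In this section $\sqrt d\le s\le d$ and $K=K(s^2/d)$. Let $\sum_{j\le k}a_jt^j$ be the best uniform approximation of $F$ on $I$ from $\cP_k$. Let $H_j$ be the Hermite polynomials, for which $\E H_j(t+\xi)=t^j$ when $\xi\sim\mathcal N(0,1)$. Up to its centering,
\[
 \tilde\bF_k=dF(0)+\sum_{i=1}^d\sum_{j=1}^ka_jH_j(y_i)
\]
is the estimator used for bounded means by \citet{CL} and \citet{CC}. Define
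\[
 \Psi_F(s,d)=s^2\delta_K(F)^2+d\sum_{k=1}^KN_k\,\delta_{k-1}(F)^2 .
\]

\begin{theorem}\label{thm:formula}
There is a constant $C_1$, depending only on $M$, such that for every $F\in C(I)$,
\[
 \frac{\Psi_F(s,d)}{C_1}\le R_F(s,d)\le\sup_{\bt\in\Theta_{s,M}}\E_{\bt}\big(\tilde\bF_K-\bF(\bt)\big)^2
 \le C_1\Big(1+\frac sd\,e^{2M\sqrt K}\Big)\Psi_F(s,d).
\]
\end{theorem}

Thus, in the sparse zone, the minimax rate is $\Psi_F(s,d)$ with no assumption beyond continuity, and it is attained with a degree that does not depend on $F$. In the dense case the theorem still gives the exponent of the rate. Take for instance $F(t)=e^{t^4}$. Its Taylor series and the inequality $\delta_{4j-1}(F)\ge(M/2)^{4j}/j!$, read off its Chebyshev coefficients, give $\delta_k(F)^2=N_k^{-1/2+o(1)}$. Hence $R_F(d)=d^{3/2+o(1)}$. Yet, by Corollary~\ref{cor:gap}, no regular expression of the kind considered there gives the order of $R_F(d)$.

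The next theorem shows that the exponential factor in Theorem~\ref{thm:formula} is really present.

\begin{theorem}\label{thm:pair}
The functions $F_1(t)=e^{-t^2/2}$ and $F_2(t)=e^{(t^2-M^2)/2}$ satisfy $\delta_k(F_1)=\delta_k(F_2)$ for all $k$. There is a constant $C_2$, depending only on $M$, such that whenever $K\ge C_2$,
\[
 R_{F_1}(s,d)\asymp d\sqrt K,\qquad R_{F_2}(s,d)\ge s\exp\big(2M\sqrt K-C_2K^{1/4}\big).
\]
If moreover $s=d$ and $F=F_1$, then
\[
 \inf_{k\ge0}\ \sup_{\bt\in\Theta_{d,M}}\E_{\bt}\big(\tilde\bF_k-\bF(\bt)\big)^2\ge\frac{d\,e^{2M\sqrt K}}{C_2K}.
\]
\end{theorem}

Let $s=\lfloor de^{-\lambda\sqrt{K(d)}}\rfloor$ with $\lambda\ge0$ fixed, so that $K\sim K(d)$. If $\lambda\ge2M$, then $(s,d)\in\cS$ for large $d$. If $\lambda<2M$, then $R_{F_2}(s,d)/R_{F_1}(s,d)\to\infty$. Hence \emph{the sequence $(\delta_k(F))$ determines the minimax rate if and only if $\lambda\ge2M$}. The last inequality adds that, in the dense case, the estimator based on best polynomial approximation can be suboptimal for every choice of its degree.

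\section{Proof of theorems}\label{sec:proofs}

From now on, the letter $A$ stands for positive constants that depend at most on $M$ and need not be equal at different occurrences. Let $\phi$ be the standard normal density. For $p\in[0,1]$, put $w_p(y)=1+p\cosh(My)$. To a real function $g\in L^2(w_p\phi)$ we associate
\[
 G(z)=\int_\RR g(y)\,\phi(y-z)\,dy,\qquad V_p(G)=\int_\RR g^2w_p\,\phi .
\]
The entire function $G$ determines $g$, and $g(y_i)$ is an unbiased estimator of $G(\theta_i)$. These functions $G$ form a Hilbert space $\cH_p$ with squared norm $V_p$, which contains the polynomials. Define
\begin{align*}
 J_p(F,n)&=\inf_{G\in\cH_p}\Big\{\|F-G\|_\infty^2+\frac{V_p(G)}n\Big\},\\
 N_k(p)&=N_k\exp\Big\{\frac1\pi\int_0^\pi\log w_p(2\sqrt k\cos u)\,du\Big\}.
\end{align*}
Then $J_p(\cdot,n)^{1/2}$ is a seminorm on $C(I)$; it is a form of Peetre's $K$-functional. If $F\neq0$, then $J_p(F,\cdot)$ is a profile: it is positive by Lemma~\ref{lem:fock}(b), and it tends to $0$ by the Weierstrass theorem. Since $e^{|x|}/2\le1+\cosh x\le2e^{|x|}$, we have
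\begin{equation}\label{eq:ends}
 N_k(0)=N_k,\qquad N_k^*/2\le N_k(1)\le2N_k^*.
\end{equation}
We shall also use the inequality
\begin{equation}\label{eq:ratio}
 N_k/N_{k+i}\le(M^2/4)^i/i!,\qquad k,i\ge0 .
\end{equation}
Finally, $T_k$ is the Chebyshev polynomial of $I$, given by $T_k(M\cos u)=\cos ku$. We write $Z_k$ for the set of its $k$ zeros and $c_k(F)$ for the coefficient of $T_k$ in the Chebyshev series of $F$, and we set $\delta_{-1}(F)=\|F\|_\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}

Adding a constant to $F$ does not change the risk. If $F(0)=0$, Lemma~\ref{lem:risk} gives
\[
 R_F(d)\asymp d^2J_1(F,d),\qquad R_F(s,d)\asymp s^2J_0(F,s^2/d)\quad\text{on }\cS .
\]
The second relation also uses $K(s^2/d)\le K(d)$ and inequality \eqref{eq:J0Jp}, which is proved independently in Section~\ref{sec:formula}. Fix $p\in[0,1]$ and write $n_k=N_k(p)$. In view of \eqref{eq:ends}, it is enough to show that the functions $J_p(F,\cdot)$ with $F\ne0$ and $F(0)=0$ are staircases on $(n_k)$, and that every staircase is of the same order as one of them on $[1,\infty)$.

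\step{1}{Two inequalities.} Let $E_k$ be the orthogonal complement in $\cH_p$ of the functions that vanish on $Z_{k+1}$, and let $\Pi_k$ be the orthogonal projection onto $E_k$. Then $\dim E_k=k+1$, and $\Pi_kG$ is the element of smallest norm that agrees with $G$ on $Z_{k+1}$. Lemma~\ref{lem:zeros}, applied to $G-\Pi_kG$, and Lemma~\ref{lem:interp} give, for all $G\in\cH_p$,
\begin{equation}\label{eq:JB}
 \|G-\Pi_kG\|_\infty^2\le\frac{A\,V_p(G)}{n_{k+1}},\qquad V_p(\Pi_kG)\le A\,n_k\|G\|_\infty^2 .
\end{equation}

\step{2}{Every rate is a staircase.} Write $J=J_p(F,\cdot)$. Let $G_1$ and $G_2$ attain $J(n_k)$ and $J(n_{k+1})$ respectively, up to a factor $2$, and let $G=\Pi_kG_2$. By \eqref{eq:JB},
\begin{align*}
 \|F-G\|_\infty^2&\le2\|F-G_2\|_\infty^2+A\,V_p(G_2)/n_{k+1}\le A\,J(n_{k+1}),\\
 V_p(G)&\le2V_p(\Pi_kG_1)+2V_p\big(\Pi_k(G_2-G_1)\big)\\
 &\le2V_p(G_1)+A\,n_k\|G_2-G_1\|_\infty^2\le A\,n_k\{J(n_k)+J(n_{k+1})\}.
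\end{align*}
Using $G$ in the definition of $J(n)$ proves \eqref{eq:stair} for $n\ge n_k$. For $n<n_k$ it holds for every profile.

\step{3}{A functional with a single step.} We use the lemma of Krein, Krasnosel'skii and Milman \citep[Lemma~IV.2.3]{Ka}: if $E,E'$ are finite-dimensional subspaces of a Banach space and $\dim E>\dim E'$, then $E$ contains a unit vector at distance $1$ from $E'$. For $k\ge1$, it yields $f_k\in E_k$ with $\|f_k\|_\infty=1$ whose distance to $E_{k-1}$ in $C(I)$ equals $1$. By \eqref{eq:JB}, we have $V_p(f_k)\le An_k$ and, for every $G\in\cH_p$,
\[
 1\le\|f_k-\Pi_{k-1}G\|_\infty\le\|f_k-G\|_\infty+A\sqrt{V_p(G)/n_k}.
\]
Consequently
\[
 J_p(f_k,n)\le A\min(1,n_k/n),\qquad J_p(f_k,n_k)\ge1/A .
\]

\step{4}{Every staircase is a rate.} Let $\rho$ be a staircase on $(n_k)$. If $n\rho(n)$ is bounded, then $\rho(n)\asymp1/n$ on $[1,\infty)$, and $F(t)=t$ is suitable. Assume now that $n\rho(n)\to\infty$. The sequence $(n_k)$ increases from some index $k_0\ge1$ on. Lemma~\ref{lem:synth}, with $\kappa_k=J_p(\cdot,n_k)^{1/2}$, gives $F\in C(I)$ such that $J_p(F,n_k)\asymp\rho(n_k)$ for $k\ge k_0$. Both functions are staircases, so $J_p(F,n)\asymp\rho(n)$ on $[1,\infty)$. Since $J_p(1,n)\le A/n=o(\rho(n))$, this remains true when $F$ is replaced by $F-F(0)$. \qed

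\subsection{Proof of Corollary~\ref{cor:gap}}

Let $(n_k)$ be $(N_k^*)$ or $(N_k)$, as appropriate. Every positive integer $n$ equals $s^2/d$ for some $(s,d)\in\cS$: take $s=nm$ and $d=nm^2$ with $m$ large. Two profiles of the same order on the integers are of the same order on $[1,\infty)$. Also, any profile satisfies \eqref{eq:stair} for finitely many values of $k$. So, by Theorem~\ref{thm:main}, a profile is attained if and only if it satisfies \eqref{eq:stair} for large $k$.

\step{1}{Proof of (i).} Put $x_k=\log n_k$ and $L_k=x_{k+1}-x_k$. Then $L_k\sim\log k\sim\log x_k$. As $\rho$ is a profile, $0\le h'\le1$. As $h'$ is monotone, it eventually stays on one side of $1/2$, so $u=\min(h',1-h')$ is eventually monotone.

Suppose that \eqref{eq:stair} holds, and apply it at $n=e^x$, where $x$ is the midpoint of $[x_k,x_{k+1}]$. We get
\[
 h(x)-h(x_k)\ge L_k/2-\log(2C)\qquad\text{or}\qquad h(x_{k+1})-h(x)\le\log(2C).
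\]
In both cases $u\le2\log(2C)/L_k$ at some point of $[x_k,x_{k+1}]$. This is true for every large $k$, and the monotonicity of $u$ gives \eqref{eq:gap}. Conversely, under \eqref{eq:gap}, one of the functions $\rho(n)$ and $n\rho(n)$ varies by a bounded factor on each segment $[n_k,n_{k+1}]$. This implies \eqref{eq:stair}.

\step{2}{Proof of (ii).} Let $\rho$ be given by Theorem~\ref{thm:main}, and let $v(n)=n^\alpha\rho(n)$ and $q=n_{k+1}/n_k\asymp k$. At $n=n_kq^\alpha$, inequality \eqref{eq:stair} reads
\[
 v(n)\le C\,q^{-\alpha(1-\alpha)}\{v(n_k)+v(n_{k+1})\}.
\]
Moving the three points to neighboring integers of the segment changes only the constant, so the lower bound follows. For the last claim, take $\rho(n)=\sum_jn_j^{-\alpha}\min(1,n_j/n)$. On $[n_k,n_{k+1}]$ we have $n^\alpha\rho(n)\asymp(n_k/n)^{1-\alpha}+(n/n_{k+1})^\alpha$. Hence $\rho$ is a staircase, and the last expression lies between $q^{-\alpha(1-\alpha)}$ and $2$. \qed

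\subsection{Proof of Theorem~\ref{thm:unbounded}}

Here $\|\cdot\|_\infty$ is the supremum over $\RR$.

\step{1}{Every rate is a profile.} We may restrict attention to estimators bounded by $d\|F\|_\infty$. They form a weakly compact convex subset of $L^2(\mathcal N(0,I_d))$, on which the risk at each $\bt$ is convex and weakly lower semicontinuous. By the minimax theorem \citep{Fan}, $R_F(d)$ is therefore the supremum of the Bayes risks of finitely supported priors. Posterior variances add under product priors, so $R_F(d+d')\ge R_F(d)+R_F(d')$. Adding the estimators of two blocks shows that $\sqrt{R_F(d)}$ is subadditive. Thus, for $m\le d$,
\[
 \lfloor d/m\rfloor R_F(m)\le R_F(d)\le\lceil d/m\rceil^2R_F(m).
\]
It follows that $r(d)=R_F(d)/d^2$ satisfies
\begin{equation}\label{eq:quasi}
 r(d)\le4\max(1,m/d)\,r(m)\qquad\text{for all }m,d\ge1.
\end{equation}
The function $\rho(n)=\sup_m\min(1,m/n)\,r(m)$ has the two monotonicity properties of a profile, and $r(d)\le\rho(d)\le4r(d)$. It is positive because $F$ is not constant.

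It remains to see that $r(d)\to0$. Given $\varepsilon>0$, uniform continuity provides a real Schwartz function $\psi$ with compactly supported Fourier transform such that $\|F-F*\psi\|_\infty\le\varepsilon$. We can write $\psi=\chi*\phi$ with $\chi$ a Schwartz function. Then $g=F*\chi$ is bounded, and the estimator $\sum_ig(y_i)$ shows that $r(d)\le\varepsilon^2+\|g\|_\infty^2/d$.

\step{2}{Every profile is a rate.} Let $n_k=2^k$ and $\kappa_k(F)=\sqrt{R_F(n_k)}/n_k$. These are seminorms, dominated by $\|\cdot\|_\infty$, on the Banach space of bounded uniformly continuous functions. Let $f_k(t)=\cos(\lambda t)$ with $\lambda^2=\log n_k$. The zero estimator and the unbiased estimator $\sqrt{n_k}\sum_i\cos(\lambda y_i)$ give $\kappa_l(f_k)\le\min(1,\sqrt{n_k/n_l})$.

For a lower bound, take $\mu=\mathcal N(0,\lambda^2)$, $m=\int f_k\,d\mu=e^{-\lambda^4/2}$ and $d\mu_\pm=\{1\pm(f_k-m)/5\}\,d\mu$. Under the prior $\mu$, the posterior law of $\theta$ given one observation $y$ is normal with variance $\lambda^2/(1+\lambda^2)$. Hence
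\[
 \E[f_k(\theta)\mid y]^2\le e^{-\lambda^4/(1+\lambda^2)}\le e/n_k .
\]
The integral in \eqref{eq:close} equals $\frac2{25}\mathrm{Var}\big(\E[f_k(\theta)\mid y]\big)$, so it is at most $1/(4n_k)$. Moreover $\int f_k\,d(\mu_+-\mu_-)=(1-m^2)^2/5$. Lemma~\ref{lem:priors} with $s=d=n_k$ shows that $\kappa_k(f_k)$ is bounded away from $0$ for large $k$. By \eqref{eq:quasi}, Lemma~\ref{lem:synth} applies. It gives a function $F$ satisfying \eqref{eq:dense} along the large powers of $2$, and \eqref{eq:quasi} extends this to all $d$. \qed

\subsection{Proof of Theorem~\ref{thm:formula}}\label{sec:formula}

We may take $F(0)=0$. Put $p=s/d$ and $n=s^2/d$, so that $N_K\le n<N_{K+1}$.

\step{1}{Lower bound.} For $G\in\cH_0$ we have $\delta_k(F)\le\|F-G\|_\infty+\delta_k(G)$. Also $\sum_{k\le K}N_k\le An$ by \eqref{eq:ratio}. With Lemma~\ref{lem:cheb}, this gives
\[
 \frac{\Psi_F(s,d)}{s^2}\le A\|F-G\|_\infty^2+\frac2n\sum_{k=1}^{K+1}N_k\delta_{k-1}(G)^2
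 \le A\Big\{\|F-G\|_\infty^2+\frac{V_0(G)}n\Big\}.
\]
Hence $\Psi_F(s,d)\le As^2J_0(F,n)\le As^2J_p(F,n)\le AR_F(s,d)$, by Lemma~\ref{lem:risk}.

\step{2}{Upper bound.} Let $P$ be the best approximation of $F$ from $\cP_K$. Then $\delta_{k-1}(P)\le2\delta_{k-1}(F)$ for $0\le k\le K$, and $\delta_{k-1}(P)=0$ for $k>K$. As $F(0)=0$, we also have $d\,\delta_{-1}(F)^2\le4d\,\delta_0(F)^2\le A\Psi_F(s,d)$. So Lemma~\ref{lem:cheb} gives $dV_0(P)\le A\Psi_F(s,d)$. By Lemma~\ref{lem:fock}(c),
\[
 s^2\|F-P\|_\infty^2+dV_p(P)\le A\big(1+pe^{2M\sqrt K}\big)\Psi_F(s,d).
\]
The estimator of Lemma~\ref{lem:risk} associated with $P$ is $\tilde\bF_K$, and the theorem follows. The two steps also show that
\begin{equation}\label{eq:J0Jp}
 J_0(F,n)\le J_p(F,n)\le A\big(1+pe^{2M\sqrt K}\big)J_0(F,n).
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:pair}}

We keep the notation $p=s/d$ and $n=s^2/d$. ``Large'' means larger than a constant depending on $M$.

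\step{1}{Approximation errors.} Let $f(u)=e^{-u/2}$. Then $F_1(t)=f(t^2)$ and $F_2(t)=f(M^2-t^2)$. Best approximations of even functions are even, and the map $u\mapsto M^2-u$ preserves both $[0,M^2]$ and $\cP_{m-1}$. So, for both functions, $\delta_{2m-2}=\delta_{2m-1}$ is the distance from $f$ to $\cP_{m-1}$ on $[0,M^2]$.

If $Q\in\cP_{m-1}$ interpolates $f$ at $u_1,\dots,u_m\in[0,M^2]$, the Hermite--Genocchi formula gives
\begin{equation}\label{eq:HG}
 |f(u)-Q(u)|=\frac{2^{-m}}{m!}\,\E\big[e^{-\bar u/2}\big]\prod_{j=1}^m|u-u_j|,\qquad u\in\RR,
\end{equation}
where $\bar u$ is the convex combination of $u,u_1,\dots,u_m$ with weights uniformly distributed on the simplex. The best approximation is such an interpolant, by the alternation theorem. The least uniform norm of the product on $[0,M^2]$ is $2(M^2/4)^m$. Therefore $\delta_{2m-1}\asymp(M^2/8)^m/m!$, that is,
\begin{equation}\label{eq:deltas}
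 N_{2m}\delta_{2m-2}^2=N_{2m}\delta_{2m-1}^2\asymp4^{-m}\binom{2m}m\asymp m^{-1/2}.
\end{equation}
In particular $N_k\delta_{k-1}^2\le A$ for all $k$, and $\Psi_{F_1}=\Psi_{F_2}\asymp d\sqrt K$. By Theorem~\ref{thm:formula}, both risks are at least $d\sqrt K/A$.

\step{2}{Upper bound for $F_1$.} We add a polynomial correction to the sinc kernel estimator, which is classical for normal mixtures \citep[see][]{Kim}. Let $\Lambda=\sqrt{6K}$ and $g(y)=\sqrt{2/\pi}\,\sin(\Lambda y)/y$. Then
\[
 G(t)=\int_{-\Lambda}^{\Lambda}\cos(ut)\,\phi(u)\,du,\qquad V_1(G)\le A\int_\RR g^2\le A\sqrt K .
\]
The function $F_1-G$ is the same integral over $|u|>\Lambda$. By the Cauchy--Schwarz inequality, the square of its $j$th derivative is at most $2^{j+1}j!\,e^{-3K}$ on $\RR$. Let $Q$ be its Taylor polynomial of degree $K$ at $0$. Lemma~\ref{lem:fock} and Taylor's formula give
\[
 V_1(Q)\le Ae^{2M\sqrt K}2^Ke^{-3K}\le A,\qquad
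 \|F_1-G-Q\|_\infty^2\le\frac{2\cdot8^{K+1}e^{-3K}}{N_{K+1}}\le\frac{16}n .
\]
Lemma~\ref{lem:risk}, applied with $G+Q$, yields $R_{F_1}(s,d)\le Ad\sqrt K$.

\step{3}{Lower bound for $F_2$.} We may replace $F_2$ by its multiple $F(t)=e^{t^2/2}$. By item $1^\circ$, $B=R_F(s,d)/d\ge1/A$. If $B>e^{2M\sqrt K}$ there is nothing to prove, so assume the contrary. Lemma~\ref{lem:risk}, applied to $F-1$, provides $G\in\cH_p$ with
\[
 n\|F-G\|_\infty^2+V_p(G)\le AB.
\]
Then $|c_k(F-G)|\le A\sqrt{B/N_K}$ for all $k$. By \eqref{eq:deltas} and Lemma~\ref{lem:cheb}, also $|c_k(F-G)|\le A\sqrt{B/N_k}$. An entire function is everywhere the sum of its Chebyshev series, and $|T_k(x)|\le(2x/M)^k$ for $x\ge M$. Using the first bound for $k\le K$ and the second for $k>K$, we get
\[
 |F(x)-G(x)|\le A\,e^{M\sqrt K}\sum_{k\ge K}\frac{x^k}{\sqrt{k!}},\qquad x\ge M.
\]
Take $x=\sqrt K-u$ with $u=2\sqrt M\,K^{1/4}$. The ratio of consecutive terms of the series is at most $1-u/\sqrt K$, and
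\[
 x^{2K}/K!\le e^K(1-u/\sqrt K)^{2K}\le e^{K-2u\sqrt K}=e^{x^2-u^2}.
\]
Hence $|F(x)-G(x)|\le AK^{1/4}e^{-M\sqrt K}F(x)\le F(x)/2$ for large $K$. Lemma~\ref{lem:fock}(b) with $t=M$ now gives
\[
 AB\ge2V_p(G)\ge p\,G(x)^2e^{-(x-M)^2}\ge\frac p4\,e^{2Mx-M^2},
\]
which is the announced bound.

\step{4}{Risk of $\tilde\bF_k$ for $F_1$.} Let $s=d$ and $m=\lfloor k/2\rfloor+1$. Let $P(t)=Q(t^2)$ be the best approximation of $F_1$ from $\cP_k$.

Suppose first that $2m\le K-\sqrt K$. At some vector $\bt=(t,\dots,t)$, the squared bias is at least
\[
 d^2\delta_k^2\ge\frac{dN_K}{A\sqrt m\,N_{2m}},
\]
by \eqref{eq:deltas}. For large $K$, \eqref{eq:ratio} gives $N_K/N_{2m}\ge e^{2M\sqrt K}$, and the claim follows.

Suppose now that $2m>K-\sqrt K$, so that $x=\sqrt{2m}\ge\sqrt K-1$. Apply \eqref{eq:HG} at $u=2m$. As $\E\bar u\le2+M^2$, Jensen's inequality and Stirling's formula give, for large $K$,
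\[
 |P(x)|\ge\frac{(m-M^2/2)^m}{A\,m!}-1\ge\frac{e^{x^2/2}}{Ax}.
\]
Let $g$ be associated with $P$. By Lemma~\ref{lem:fock}(b), $\E g(M+\xi)^2\ge e^{2Mx}/(Ax^2)\ge e^{2M\sqrt K}/(AK)$, whereas $|\E g(M+\xi)|=|P(M)|\le2$. So the variance of $\tilde\bF_k$ at $\bt=(M,\dots,M)$ is at least $de^{2M\sqrt K}/(AK)$. \qed

\section{Lemmas}\label{sec:lemmas}

We keep the notation of Section~\ref{sec:proofs}; in particular, $A$ does not depend on $p$. The first lemma collects consequences of the isometry of \citet{Ba}. We write $d^2z$ for the area measure.

\begin{lemma}\label{lem:fock}
(a) If $G=\sum_kb_kz^k$, then $V_0(G)=\sum_kk!\,b_k^2$. The space $\cH_p$ consists of the entire functions, real on $\RR$, for which
\[
 W_p(G)=\frac1\pi\int_\CC|G(z)|^2e^{-|z|^2}w_p(2\,\mathrm{Re}\,z)\,d^2z
\]
is finite, and $e^{-M^2/2}W_p\le V_p\le W_p$.

(b) For $G\in\cH_p$, $x\in\RR$ and $t\in I$,
\[
 G(x)^2e^{-(x-t)^2}\le\E g(t+\xi)^2,\qquad p\,\E g(t+\xi)^2\le2V_p(G).
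\]
In particular $\|G\|_\infty^2\le e^{M^2}V_0(G)$.

(c) If $G\in\cP_k$, then $V_p(G)\le A(1+pe^{2M\sqrt k})V_0(G)$.
\end{lemma}

\begin{proof}
The function $g=\sum b_kH_k$ corresponds to $G=\sum b_kz^k$. Both $\int g^2\phi$ and $W_0(G)$ equal $\sum k!\,b_k^2$. By translation, and because $G$ determines $g$,
\[
 \E g(t+\xi)^2=\frac1\pi\int_\CC|G(z)|^2e^{-|z-t|^2}\,d^2z,
\]
where the two sides may be infinite. Now (a) follows from the identity
\begin{equation}\label{eq:mix}
 w_p\phi=\phi+\tfrac p2\,e^{M^2/2}\{\phi(\cdot-M)+\phi(\cdot+M)\}.
\end{equation}
Part (b) follows from the Cauchy--Schwarz inequality and from $\phi(y-t)\le2\cosh(My)\phi(y)$. For (c), note that the derivation $D$ has norm at most $\sqrt k$ on $(\cP_k,\sqrt{V_0})$. Hence $\E g(t+\xi)^2=V_0(e^{tD}G)\le e^{2|t|\sqrt k}V_0(G)$, and we conclude with \eqref{eq:mix}.
\end{proof}

The next lemma is a standard form of the method of two fuzzy hypotheses. It also holds for $M=\infty$.

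\begin{lemma}\label{lem:priors}
Let $F$ be bounded and continuous, and let $\mu_\pm$ be probability measures on $I$ with average $\mu$. Assume that $s=d$ or that $\mu_\pm(I\setminus\{0\})\le s/(8d)$. If the densities $q_\pm=\mu_\pm*\phi$ satisfy
\begin{equation}\label{eq:close}
 \int\frac{(q_+-q_-)^2}{q_++q_-}\le\frac1{4d},
\end{equation}
then $d^2\big(\int F\,d(\mu_+-\mu_-)\big)^2\le128\,\{R_F(s,d)+d\int F^2d\mu\}$.
\end{lemma}

\begin{proof}
The integral in \eqref{eq:close} dominates $\int(\sqrt{q_+}-\sqrt{q_-})^2$. So the total variation distance between $q_+^{\otimes d}$ and $q_-^{\otimes d}$ is at most $1/2$. Let $m_\pm=d\int F\,d\mu_\pm$, and assume that $\Delta=|m_+-m_-|>0$. By Markov's inequality, the priors $\mu_\pm^{\otimes d}$ give mass at most $1/8$ to the complement of $\Theta_{s,M}$. If $\hat\bF$ has maximal risk $R$, then under these priors
\[
 \mathbf P_\pm\big(|\hat\bF-m_\pm|\ge\Delta/2\big)\le\frac18+\frac{16}{\Delta^2}\Big(R+d\int F^2d\mu_\pm\Big).
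\]
The two probabilities add up to at least $1/2$, which proves the claim.
\end{proof}

The following lemma adapts the duality argument of \citet{PW} to our parameter set.

\begin{lemma}\label{lem:risk}
Let $1\le s\le d$, $p=s/d$, $n=s^2/d$ and $F\in C(I)$. For $G\in\cH_p$, the maximal risk of the estimator $dF(0)+\sum_i\{g(y_i)-G(0)\}$ is at most $4s^2\|F-G\|_\infty^2+3dV_p(G)$. If $F(0)=0$, then
\[
 s^2J_p(F,n)/A\le R_F(s,d)\le4s^2J_p(F,n).
\]
\end{lemma}

\begin{proof}
Only the nonzero coordinates contribute to the bias, each by at most $2\|F-G\|_\infty$. By Lemma~\ref{lem:fock}(b), the variance is at most $dV_0(G)+2sV_p(G)/p\le3dV_p(G)$. This proves the upper bounds.

Let $F(0)=0$ and $\kappa=J_p(\cdot,n)^{1/2}$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $I$ such that $\int F\,d\nu=\kappa(F)$ and $|\int f\,d\nu|\le\kappa(f)$ for all $f\in C(I)$. In particular $|\nu|(I)\le1$, and $(\int G\,d\nu)^2\le V_p(G)/n$ on $\cH_p$. Write $\mathsf D_t$ for the Dirac mass at $t$, and set $\tau=\nu-\nu(I)\mathsf D_0$. We have $\nu(I)^2\le V_p(1)/n\le A/n$ and $G(0)^2\le V_p(G)$. So $(\int G\,d\tau)^2\le AV_p(G)/n$ for all $G\in\cH_p$, which means that
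\[
 \int\frac{(\tau*\phi)^2}{w_p\phi}\le\frac An .
\]
For $0<\eta\le1/48$, let $\mu$ be the measure $\eta p(|\tau|+\mathsf D_M+\mathsf D_{-M})$ completed to a probability by a mass at $0$. Let $\mu_\pm=\mu\pm\eta p\tau$. These are probability measures, and $\mu_\pm(I\setminus\{0\})\le6\eta p\le p/8$. By \eqref{eq:mix}, $\mu*\phi\ge\eta e^{-M^2/2}w_p\phi$. The integral in \eqref{eq:close} is thus at most $A\eta p^2/n=A\eta/d$. Choosing $\eta$ small, depending only on $M$, we obtain from Lemma~\ref{lem:priors}
\[
 s^2J_p(F,n)\le A\{R_F(s,d)+s\|F\|_\infty^2\}.
\]
To remove the last term, choose $t$ with $|F(t)|=\|F\|_\infty$. Let $\theta_1,\dots,\theta_s$ be independent and uniform on $\{0,t\}$, and let the other coordinates be zero. The Bayes risk is
\[
 sF(t)^2\int\frac{\phi(y)\phi(y-t)}{2\{\phi(y)+\phi(y-t)\}}\,dy\ge\frac{s\|F\|_\infty^2}A,
\]
so that $s\|F\|_\infty^2\le AR_F(s,d)$.
\end{proof}

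\noindent\textit{Remark.} Suppose that the $y_i$ are drawn independently from $\mu*\phi$, where $\mu$ is an unknown law on $I$, and that $F(0)=0$. The minimax risk for $\int F\,d\mu$ is then of order $J_1(F,d)\asymp R_F(d)/d^2$. The upper bound is given by $d^{-1}\sum_ig(y_i)$. The lower bound is Le Cam's two-point bound for the laws $\mu_\pm$ above, with $p=1$.

\medskip
The next two lemmas are the core of the paper. Both use the geometric mean argument of \citet{Sz}. It is applied first on circles of radius about $\sqrt k$ in the complex parameter plane, and then on the segment $[-2\sqrt k,2\sqrt k]$ of the sample space. The two geometric means coincide, and this is why the bounds match.

Put $v(z)=\log w_p(2\,\mathrm{Re}\,z)$, and let $\langle\cdot\rangle_r$ denote the average over the circle $|z|=r$. Then $0\le v(z)\le\log2+2M|z|$, and $\langle v\rangle_r$ is non-decreasing in $r$. With $v_k=\langle v\rangle_{\sqrt k}$ we have $N_k(p)=N_ke^{v_k}$. Since $k$ is a median of the Poisson law with mean $k$,
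\begin{equation}\label{eq:median}
 \int_{\sqrt k}^\infty2r^{2k+1}e^{-r^2}dr\ge\frac{k!}2 .
\end{equation}

\begin{lemma}\label{lem:zeros}
If $k\ge1$ and $G\in\cH_p$ vanishes on $Z_k$, then $N_k(p)\|G\|_\infty^2\le AV_p(G)$.
\end{lemma}

\begin{proof}
For $k\le4M^2$ this follows from Lemma~\ref{lem:fock}(b). Let $k>4M^2$ and write $G=T_kU$ with $U$ entire. The zeros of $T_k$ lie in $I$ and are symmetric about $0$. Grouping them in pairs, we find for $|z|=r\ge\sqrt k$
\[
 |T_k(z)|\ge\tfrac12(2r/M)^k(1-M^2/k)^{k/2}\ge(2r/M)^k/A .
\]
Let $t\in I$, and let $\mathsf P$ be the Poisson kernel of the disc of radius $r$ at $t$, normalized by $\langle\mathsf P\rangle_r=1$. Then $|\mathsf P-1|\le4M/r\le2$, so $\langle v\mathsf P\rangle_r\ge\langle v\rangle_r-A\ge v_k-A$. The subharmonicity of $\log|U|$ and Jensen's inequality give
\[
 |U(t)|^2e^{v_k}\le A\exp\big\langle\mathsf P\log(|U|^2e^v)\big\rangle_r
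 \le A\big\langle|U|^2e^v\big\rangle_r\le A\,(2r/M)^{-2k}\big\langle|G|^2e^v\big\rangle_r .
\]
Multiply by $(2r/M)^{2k}\,2re^{-r^2}$ and integrate over $r\ge\sqrt k$. By \eqref{eq:median}, we obtain $N_k(p)|U(t)|^2\le AW_p(G)\le AV_p(G)$. Finally $|G(t)|\le|U(t)|$.
\end{proof}

\begin{lemma}\label{lem:interp}
For $k\ge0$, every function $f:Z_{k+1}\to[-1,1]$ is the restriction of some $G\in\cH_p$ with $V_p(G)\le AN_k(p)$.
\end{lemma}

\begin{proof}
Let $Q\in\cP_k$ satisfy $|Q|\le b$ on $Z_{k+1}$. By the discrete orthogonality of Chebyshev polynomials, $Q=\sum_{j\le k}\alpha_jT_j$ with $|\alpha_j|\le2b$. For $k\le4M^2$ we may therefore take for $G$ the polynomial that interpolates $f$. From now on let $k>4M^2$. For $|z|=r\ge\sqrt k/2$ we have $|T_j(z)|\le\zeta^j$, where
\[
 2\le\zeta=\frac{r+\sqrt{r^2+M^2}}M\le\frac{2r}M\Big(1+\frac{M^2}k\Big).
\]
Consequently
\begin{equation}\label{eq:Q}
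 |Q(z)|\le Ab\,(2|z|/M)^k\qquad\text{for }|z|\ge\sqrt k/2 .
\end{equation}

\step{1}{A multiplier.} Let $S_0,S_1,\dots$ be the monic orthogonal polynomials for the even weight $\omega=\phi/w_p$, and let $\sigma=\int S_k^2\,\omega$. The function $g_0=k!\,S_k/(\sigma w_p)$ corresponds to
\[
 G_0(z)=e^{-z^2/2}\,\frac{k!}\sigma\sum_{j\ge0}\frac{z^j}{j!}\int y^jS_k(y)\,\omega(y)\,dy,
 \qquad V_p(G_0)=\frac{(k!)^2}\sigma .
\]
The integrals in the series vanish if $j<k$ or if $j-k$ is odd, and the one with $j=k$ equals $\sigma$. All of them are non-negative. Indeed, the recurrence $yS_l=S_{l+1}+\beta_lS_{l-1}$ has $\beta_l>0$, so $y^j$ is a non-negative combination of the $S_l$. Hence $G_0(z)=z^kU(z)$, where $U$ is entire and $U\ge e^{-M^2/2}$ on $I$.

\step{2}{Its norm.} Restrict the integral defining $\sigma$ to $y=2\sqrt k\cos u$, $0<u<\pi$. By Jensen's inequality,
\[
 \sigma\ge2\pi\sqrt k\,\exp\Big\{\frac1\pi\int_0^\pi\log\big[(S_k^2\omega)(2\sqrt k\cos u)\,\sin u\big]\,du\Big\}.
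\]
For every $a\in\CC$, the average of $\log|2\sqrt k\cos u-a|$ is at least $\log\sqrt k$. So the average of $\log S_k^2$ is at least $k\log k$. The average of $\log\omega$ is $-\frac12\log(2\pi)-k-v_k$, and that of $\log\sin u$ is $-\log2$. Thus $\sigma\ge\sqrt{\pi k/2}\,(k/e)^ke^{-v_k}\ge k!\,e^{-v_k}/A$, and
\begin{equation}\label{eq:G0}
 (2/M)^{2k}W_p(G_0)\le AN_k(p).
\end{equation}

\step{3}{The interpolant.} Let $Q\in\cP_k$ interpolate $f/U$ on $Z_{k+1}$, and put $G=QU$. Then \eqref{eq:Q} holds with $b=e^{M^2/2}$. On $|z|\ge\sqrt k/2$ we have $|G|\le A(2/M)^k|G_0|$. By \eqref{eq:G0}, this region contributes at most $AN_k(p)$ to $W_p(G)$.

On the disc $|z|\le\sqrt k/2$, the maximum principle gives $|Q|^2\le A(2/M)^{2k}(k/4)^k$, and the weight $e^{v(z)-|z|^2}$ is at most $A$. The averages $\langle|U|^2\rangle_r$ are non-decreasing in $r$. By \eqref{eq:median}, they are thus at most $2W_p(G_0)/k!$ for $r\le\sqrt k$. The disc therefore contributes at most
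\[
 A\,\frac{k\,(k/4)^k}{k!}\,(2/M)^{2k}W_p(G_0)\le A\,k\,(e/4)^kN_k(p)\le AN_k(p).
\]
Lemma~\ref{lem:fock}(a) completes the proof.
\end{proof}

The next lemma is a discrete variant of the construction of elements with a prescribed $K$-functional \citep[see][]{BK}.

\begin{lemma}\label{lem:synth}
Let $(n_k)_{k\ge k_0}$ be positive and increase to infinity. On a Banach space $X$, let $\kappa_k$ be seminorms dominated by the norm, and let $f_k$ be unit vectors. Assume that for some $C\ge1$ and all $k,l\ge k_0$,
\[
 \kappa_k\le C\max\big(1,\sqrt{n_l/n_k}\big)\,\kappa_l,\qquad
 \kappa_k(f_l)\le C\min\big(1,\sqrt{n_l/n_k}\big),\qquad\kappa_l(f_l)\ge1/C .
\]
Then, for every profile $\rho$, there is $F\in X$ such that $\kappa_k(F)^2\asymp\rho(n_k)$ for $k\ge k_0$.
\end{lemma}

\begin{proof}
The sequence $a_k=\sqrt{\rho(n_k)}$ is non-increasing with limit $0$, and $b_k=\sqrt{n_k}\,a_k$ is non-decreasing. Let $B=1+4C^2$ and $u_0=k_0$. Given $u_j$, let $l_j$ be the largest $l\ge u_j$ with $a_l>a_{u_j}/B^2$. Then let $u_{j+1}$ be the smallest $u>l_j$ with $b_u\ge Bb_{l_j}$. If there is none, set $u_{j+1}=\infty$ and stop. Whenever the indices exist,
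\[
 b_{l_{j+1}}\ge Bb_{l_j},\qquad a_{l_{j+2}}\le a_{u_{j+1}}/B^2\le a_{l_j}/B^2 .
\]
So the series $F=\sum_ja_{l_j}f_{l_j}$ converges, and
\[
 \kappa_k(F)\le C\sum_{l_j\le k}\frac{b_{l_j}}{\sqrt{n_k}}+C\sum_{l_j>k}a_{l_j}\le5Ca_k .
\]

For the lower bound, call $j$ good if it is the last index or if $a_{l_{j+1}}\le a_{l_j}/B$. For good $j$ we have $a_{l_{j+i}}\le B^{-i}a_{l_j}$ and $b_{l_{j-i}}\le B^{-i}b_{l_j}$ for all admissible $i\geq1$. The triangle inequality then gives
\[
 \kappa_{l_j}(F)\ge\Big(\frac1C-\frac{2C}{B-1}\Big)a_{l_j}=\frac{a_{l_j}}{2C}.
\]
If $j$ is not good, then $j+1$ is good, and $\kappa_{l_j}(F)\ge\kappa_{l_{j+1}}(F)/C\ge a_{l_j}/(2BC^2)$. Hence $\kappa_{l_j}(F)\ge a_{l_j}/(2BC^2)$ for all $j$.

It remains to treat the other indices. If $u_j\le k\le l_j$, then $\kappa_k(F)\ge\kappa_{l_j}(F)/C$ and $a_{l_j}\ge a_k/B^2$. If $l_j<k<u_{j+1}$, then $\kappa_k(F)\ge\sqrt{n_{l_j}/n_k}\,\kappa_{l_j}(F)/C$ and $\sqrt{n_{l_j}/n_k}\,a_{l_j}\ge a_k/B$. In both cases $\kappa_k(F)\ge a_k/(2B^3C^3)$.
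\end{proof}

\begin{lemma}\label{lem:cheb}
For $F\in C(I)$ we have $|c_k(F)|\le2\delta_{k-1}(F)$. For $G\in\cH_0$,
\[
 \sum_{k\ge0}N_k\,\delta_{k-1}(G)^2\le AV_0(G).
\]
If $G$ is a polynomial, then also $V_0(G)\le A\sum_{k\ge0}N_k\,\delta_{k-1}(G)^2$.
\end{lemma}

\begin{proof}
The linear form $c_k$ has norm at most $2$ and vanishes on $\cP_{k-1}$, which gives the first claim. Let $G=\sum b_kz^k$, and put $\beta_k=\sqrt{k!}\,|b_k|$ and $\gamma_k=\sqrt{N_k}\,|c_k(G)|$. We use three facts:
\begin{itemize}
\item $t^m=(M/2)^m\sum_{i=0}^m\binom miT_{|m-2i|}(t)$;
\item the coefficient of $t^k$ in $T_{k+2i}$ has modulus at most $(2/M)^k\binom{k+i}i$;
\item $1\le k!\,(k+2i)!/((k+i)!)^2\le\binom{2i}i\le4^i$.
\end{itemize}
They give
\[
 \gamma_k\le2\sum_{i\ge0}\frac{(M^2/2)^i}{i!}\,\beta_{k+2i},\qquad
 \beta_k\le\sum_{i\ge0}\frac{(M^2/4)^i}{i!}\,\gamma_{k+2i},
\]
the second inequality being needed only for polynomials. Moreover $\delta_{k-1}(G)\le\sum_{j\ge k}|c_j(G)|$, so that by \eqref{eq:ratio}
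\[
 \frac{\gamma_k}2\le\sqrt{N_k}\,\delta_{k-1}(G)\le\sum_{i\ge0}\frac{(M/2)^i}{\sqrt{i!}}\,\gamma_{k+i}.
\]
The three kernels are summable and $V_0(G)=\sum_k\beta_k^2$. Both bounds now follow from Young's inequality in $\ell^2$.
\end{proof}

\end{document}
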